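# OMP-based DOA estimation with τ log N random sensors on sparse random grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the probability that Orthogonal Matching Pursuit (OMP) identifies τ sources among N candidate directions in exactly τ iterations, from one snapshot of L sensors. The sensor positions are independent and identically distributed. The candidate directions are drawn independently and are known to the receiver. The source amplitudes are arbitrary. For a random linear array and uniformly distributed direction cosines, $L=O_\alpha((\tau+1/\mathrm{SNR})\log N)$ sensors suffice once the aperture is large compared with $N\tau L^{\alpha}$ wavelengths, for any fixed $\alpha>0$. With a larger but still polynomial aperture and no noise, $(1+\eta)\tau\log N$ sensors suffice for any $\eta>0$, and the constant 1 cannot be lowered in general. Coherence bounds, in comparison, need order $\tau^2$ sensors. Our guarantee does not cover fixed grids, and we show by an example that the earlier fixed-grid bound of Emadi, Miandji and Unger is not valid as stated.

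*Keywords:* Direction of arrival; Orthogonal Matching Pursuit; Random array; Support recovery

## 1. Introduction

Direction of arrival (DOA) estimation becomes a sparse recovery problem when a few sources occupy a known list of candidate directions. OMP is an inexpensive way to solve it: each iteration selects the steering vector most correlated with the residual. The basic question is how many sensors make all τ selections correct.

Guarantees based on the mutual coherence $\mu_{\max}$ require $\tau\mu_{\max}\lesssim1$ [3–5]. When $N\ge2L$, the Welch bound then forces $L\gtrsim\tau^2$. Emadi, Miandji and Unger [1] (see also [2]) proposed a bound on the probability of detection without this restriction, for independent zero-mean amplitudes of bounded dynamic range. Their concentration argument concerns the correlations with the initial measurement. Later residuals depend on the earlier selections, and Section 5 shows that the bound can fail for this reason.

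This dependence is a long-standing obstacle. For random Fourier samples, Kunis and Rauhut [6] proved that $O(\tau\log N)$ samples make the first selection correct. They left the later iterations open at this sample size, covering them with $O(\tau^2\log N)$ samples. Schnass [7] and Ruetz and Schnass [8] pass the quadratic barrier for decaying amplitudes. Chi and Calderbank [9] state a nearly linear bound under a strong coherence property, but their proof applies an estimate for a fixed vector to vectors that depend on the random support, and we do not rely on it. Restricted isometry results such as [10] allow extra iterations and false selections. Exactly τ iterations were shown to suffice from $O(\tau\log N)$ measurements by Tropp and Gilbert [11], for independent subgaussian columns. Fletcher and Rangan [12] obtained $(2+o(1))\tau\log N$ real measurements for Gaussian matrices. Steering vectors of an array with polynomial aperture are not uniformly subgaussian, because of the main lobe.

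In this paper we reach the Gaussian sensor count, including its constant, for random arrays with independently drawn candidate directions. Examples are registered emitters at random known bearings, and a grid whose points are randomly displaced. The bound covers every iteration and needs no assumption on the distribution or dynamic range of the amplitudes. The price is that the grid must be random and sparse relative to the beamwidth. We also show that, at low SNR, nearly this much aperture is needed by every estimator.

Following [11], we compare OMP with a run restricted to the true sources. The main new ingredient is a sidelobe estimate: with high probability, all weightings of a random array simultaneously have Gaussian sidelobe tails outside a small set of directions. This is related to Bourgain's $\Lambda(p)$ theorem [15], which gives polynomial tails. Our proof spends one entropy potential over all dyadic scales and takes a union bound over update histories, a scheme due to Burstein, Iosevich and Krause [13,14]. It uses bounded weights as in smooth boosting [16]. We obtain the sharp constant by updating each sensor at most once, with a full step, and showing that few sensors are unavailable for an update.

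Section 2 gives the model, and Section 3 introduces the array parameter that replaces coherence. Section 4 states the guarantee, Section 5 examines its sharpness, and Section 6 concludes. The proofs are in the appendices.

**Notations** – We write $\langle \mathbf u,\mathbf v\rangle=\mathbf u^H\mathbf v$, and $\|\cdot\|$ for the Euclidean norm. The $n$th column of $\mathbf A$ is $\mathbf A_n$, the columns indexed by Λ form $\mathbf A_\Lambda$, and $\mathbf A^+$ is the pseudo-inverse. Logarithms are natural unless a base is shown. Lengths are measured in wavelengths.

## 2. Problem definition

Let $a(p,\phi)$ be the response of a sensor at $p$ to a source in direction $\phi$. We assume only that $a$ is measurable and $|a|=1$. For a planar far-field array,
$$a(p,\phi)=\exp\big(2\pi \mathrm i\,p\cdot(\cos\phi,\sin\phi)\big).$$

The positions $p_1,\dots,p_L$ are independent copies of a random position $p$. The candidate directions $\phi_1,\dots,\phi_N$ have laws $\nu_1,\dots,\nu_N$, and are independent of each other and of the positions. Put $\mathbf a(\phi)=(a(p_l,\phi))_{l\le L}$ and $\mathbf A_n=\mathbf a(\phi_n)$. The receiver knows $\mathbf A$ and observes
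$$\mathbf y=\mathbf A\mathbf s+\mathbf w,\qquad \mathbf w\sim\mathcal{CN}(0,\sigma^2\mathbf I),$$
with $\mathbf w$ independent of $\mathbf A$.

The vector $\mathbf s\in\mathbb C^N$ is fixed, with support Λ of size $1\le\tau<N$. As in [1], we set $s_{\min}=\min_{n\in\Lambda}|s_n|$ and $\mathrm{SNR}=s_{\min}^2/\sigma^2$. We assume $L\ge3$.

OMP starts from $\Lambda_0=\emptyset$. Let $\mathbf P_t$ be the orthogonal projection onto the range of $\mathbf A_{\Lambda_t}$. The set $\Lambda_{t+1}$ is obtained by adding the unselected index that maximizes $|\langle\mathbf A_n,(\mathbf I-\mathbf P_t)\mathbf y\rangle|$, with ties going to the smallest index. The estimate $\hat{\mathbf s}$ is the least-squares fit on $\Lambda_\tau$. *Detection* means $\Lambda_\tau=\Lambda$.

## 3. The crowding parameter

Let $\nu=\sum_n\nu_n$, so that $\nu(B)$ is the expected number of candidates in $B$. The *crowding parameter* κ is the smallest number such that
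$$\mathbb E_p\Big|\int a(p,\phi)^kf(\phi)\,d\nu\Big|^2\le\kappa\int|f|^2d\nu\tag{1}$$
for all $f\in L^2(\nu)$ and all integers $k\ge1$. By duality and conjugation,
$$\int\big|\mathbb E_p[\psi(p)a(p,\phi)^k]\big|^2d\nu\le\kappa\qquad\text{whenever }|\psi|\le1,\ k\in\mathbb Z\setminus\{0\}.\tag{2}$$

Roughly, κ is the expected number of candidates in one beamwidth. We bound it for random versions of the three configurations in [1].

### 3.1. Random linear array

Let $p$ be uniform on $[-D/2,D/2]$ and $a=e^{2\pi \mathrm ipu}$, where $u=\cos\phi$ and $\phi\in[0,\pi]$. Suppose ν has density at most $d$ in the variable $u$. By Plancherel's theorem, the left side of (1) is at most $(d/kD)\int|f|^2d\nu$. Hence
$$\kappa\le d/D.$$

Direction cosines uniform on $[-1,1]$ give $\kappa\le N/(2D)$. If instead they are uniform on disjoint windows of width Δ, then $\kappa\le1/(D\Delta)$.

### 3.2. Random circular array

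Let $p$ be uniform on a circle of radius $R$ centered at the origin, and let ν have angular density at most $d$. The integral in (1) is a convolution with $e^{2\pi \mathrm ikR\cos(\cdot)}$, whose Fourier coefficients have modulus $|J_n(2\pi kR)|$. Parseval's identity and Landau's bound $|J_n(x)|\le0.79x^{-1/3}$ [17] give
$$\kappa\le2\pi d\sup_{n\ge0,\,k\ge1}J_n(2\pi kR)^2\le2dR^{-2/3}.$$

### 3.3. Uniformly distributed array

Let $p$ be uniform on a centered square of side $D$, and let ν have angular density at most $d$. The density of $p$ is at most $e^{\pi/2}D^{-2}e^{-\pi\|p\|^2/D^2}$.

With this majorant, the left side of (1) becomes a quadratic form. Its kernel is bounded by $e^{\pi/2}e^{-4D^2\theta^2/\pi}$, where $\theta\in[0,\pi]$ is the angular distance. Schur's test gives
$$\kappa\le e^{\pi/2}\pi d/(2D)\le8d/D.$$

## 4. OMP performance guarantee

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C$, depending only on δ, such that the following holds in the model of Section 2. Let $Q\ge2$ and $0<\beta<s_{\min}$, and put $g=1+C\log L/\log Q$. Then OMP achieves $\Lambda_\tau=\Lambda$ and $\|\hat{\mathbf s}-\mathbf s\|_\infty\le\beta$, except with probability at most*
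$$CN\exp\Big(\frac{-(1-\delta)L}{g\tau+\sigma^2/(s_{\min}-\beta)^2}\Big)+\tau\exp\Big(\frac{-(1-\delta)L\beta^2}{\sigma^2}\Big)+C\kappa\tau Q\log^4L+Ce^{-L/C}.\tag{3}$$
*The probability is over the positions, the directions and the noise. For $\sigma=0$ the second term is zero.*

The proof is in Appendix A. On the same event, the estimation error satisfies $\|\hat{\mathbf s}-\mathbf s\|^2\le\tau\beta^2$. The largest amplitude does not appear in (3).

The parameter $Q$ trades aperture against sensors. Two choices give simple design rules.

**Corollary 1.** *The following hold in the model of Section 2.*

*(i) For each $\alpha>0$ there is $C_\alpha$ such that $L\ge C_\alpha(\tau+1/\mathrm{SNR})\log N$ implies*
$$\Pr\{\mathrm{det.}\}\ge1-C_\alpha\big(N^{-1}+\kappa\tau L^\alpha\big).$$

*(ii) For each $\eta>0$ there are $C_\eta,c_\eta,K_\eta>0$ such that $L\ge(1+\eta)(\tau+4/\mathrm{SNR})\log N$ implies*
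$$\Pr\{\mathrm{det.}\}\ge1-C_\eta\big(N^{-c_\eta}+\kappa L^{K_\eta}\big).$$

**Proof.** Take $\beta=s_{\min}/2$. For (i), take $\delta=1/2$ and $Q=\max(2,L^{\alpha/2})$, so that $g\le1+2C/\alpha$.

For (ii), choose δ with $(1-\delta)(1+\eta)>1$. Then take $Q=L^K$, with $K\ge1$ so large that $(1-\delta)(1+\eta)>1+C/K=g$. Substitute in (3), using $\tau\le N$ and $\tau\le2L$. □

For the linear array with uniform direction cosines, (i) requires $D\gg N\tau L^\alpha$. The smallest gap between the cosines is of order $N^{-2}$, so $\mu_{\max}\to1$ in probability when $D\ll N^2$. In the range $N\tau L^\alpha\ll D\ll N^2$, the corollary therefore guarantees detection although no bound requiring small coherence applies.

Random signals are covered by conditioning. Suppose $\mathbf s$ is independent of $(\mathbf A,\mathbf w)$ and has τ nonzero entries, each of modulus at least $s_{\min}$. Let $b$ be the value of (3). By Markov's inequality, all but a fraction $\sqrt b$ of the realizations of $\mathbf A$ have detection probability at least $1-\sqrt b$. The array and the grid thus need to be drawn only once.

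## 5. Sharpness

We first explain why the hypotheses of [1] must change. For unit amplitudes, set $\beta=\sqrt\sigma$ in [1, Theorem 1] and let $\sigma\to0$. The asserted lower bound on the probability of detection tends to
$$1-4N\exp\Big(-\Big[\frac{16\tau^2\mu_{\max}^2}{N}+\frac{8\mu_{\max}}{3\sqrt2}\Big]^{-1}\Big).\tag{4}$$

**Proposition 1.** *Take a uniform linear array of $L=N-1$ sensors at half-wavelength spacing, and the grid $\cos\phi_n=-1+2n/N$. Let $2N/3<\tau<N$, and let the amplitudes be independent uniform signs. Then the probability of detection tends to zero as $\sigma\to0$, whereas (4) is at least $1-4Ne^{-L/18}$.*

For $N=400$ the last quantity exceeds $0.999$. The next result shows how far Corollary 1 could be improved.

**Proposition 2.** *Consider the array of Section 3.1, with direction cosines uniform on $[-1,1]$ and an independent uniformly random support of size τ.*

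*(a) If the amplitudes are independent and uniform on $\{\pm s_{\min}\}$ and $\sigma>0$, every estimator finds Λ with probability at most*
$$\frac{L\log(1+\tau\,\mathrm{SNR})+\log2}{\tau\log(N/\tau)}.$$

*(b) If all amplitudes equal $s_{\min}$ and $\sigma>0$, every estimator finds Λ with probability at most*
$$\frac34+\frac{\lceil8D\sqrt{L\,\mathrm{SNR}}\,\rceil}{4\tau(N-\tau)}.$$

*(c) Let all amplitudes equal 1 and let $\sigma=0$. Fix $\eta\in(0,1)$, and take $N=\lceil e^{\log^2\tau}\rceil$ and $L=\lfloor(1-\eta)\tau\log N\rfloor$. Then OMP satisfies*
$$\lim_{\tau\to\infty}\limsup_{D\to\infty}\Pr\{\mathrm{det.}\}=0.$$

Both propositions are proved in Appendix B. Suppose $N\ge\tau^2$ is large and $\tau\,\mathrm{SNR}$ is bounded. By (a), the sensor count of Corollary 1(i) has the optimal order among all estimators. At that count $L\,\mathrm{SNR}=O_\alpha(\log N)$, so by (b) the aperture is optimal up to a factor $O_\alpha(L^\alpha\sqrt{\log N})$. By (c), the factor $1+\eta$ in Corollary 1(ii) cannot be replaced by $1-\eta$.

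## 6. Conclusion

For random arrays and sufficiently sparse random grids, OMP finds τ sources in τ iterations with order $(\tau+1/\mathrm{SNR})\log N$ sensors, at any dynamic range. In the noiseless case, a polynomial aperture brings the leading constant arbitrarily close to 1. The remaining constants are large and have not been optimized. The theorem gives no information on fixed grids, for which $\kappa\ge1$, or on off-grid sources.

## Appendix A. Proof of Theorem 1

Fix $0<\varepsilon\le\delta/20$ with $1/\varepsilon$ an integer. Constants denoted by $C$ depend only on ε and may change from line to line. Put
$$\Gamma=\frac{\log L}{\log Q},\qquad g=1+C_1\Gamma,\qquad Z=\frac{L}{g\tau},$$
where $C_1=C_1(\varepsilon)\ge48/\varepsilon^2$ is fixed in the proof of Lemma 1. The bound (3) increases with its constant, so it suffices to prove it with this $g$. It is trivial if $Z<1$. We therefore assume $Z\ge1$, which implies $\tau\le L$.

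**Lemma 1.** *With probability at least $1-e^{-Z}$ over the positions, every unit vector $\mathbf x\in\mathbb C^L$ and every $\lambda>0$ with $\lambda^2\ge\varepsilon^3gZ$ satisfy*
$$\nu\{\phi:|\langle\mathbf a(\phi),\mathbf x\rangle|\ge\lambda\}\le CNe^{-(1-13\varepsilon)\lambda^2/g}+\frac{C\kappa QL\log L}{\lambda^2}.\tag{A.1}$$

**Proof.** *Step 1: a countable family of weights.* Let $\bar\nu=\nu/N$, $\xi_i=2^{-i}$ and $I=\lceil\frac12\log_2L\rceil$. A *letter* is a pair $(l,z)$, where $l\le L$ and $z$ is a point of the closed unit disc whose real and imaginary parts are multiples of $\varepsilon\xi_I/2$. The number of letters is $R\le L^C$.

For $q\in\{2^{-1},\dots,2^{-2L}\}$ and a word $(l_1,z_1),\dots,(l_M,z_M)$, define
$$F=\sum_{j\le M}2\operatorname{Re}\big(\bar z_j\,a(p_{l_j},\cdot)\big),\qquad h=\frac{e^{F+c}}{1+e^{F+c}},$$
where $c$ is the unique real number with $\int h\,d\bar\nu=q$. Let $\mathbb E_h$ denote averaging against the probability measure $h\,d\bar\nu/q$, and set
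$$W(p)=\Big(\sum_{k\ge1}2^{-k}|\mathbb E_h\,a(p,\cdot)^k|^2\Big)^{1/2}.$$
Since $h^2\le h$, (1) gives $\mathbb E_pW(p)^2\le\kappa/(Nq)$.

Call a sensor $l$ *$i$-exceptional* for the word if it does not occur in the word and $W(p_l)>\varepsilon\xi_i$. Condition on the positions that occur in the word. The number of $i$-exceptional sensors is then binomial, with mean at most $\bar m=L\kappa/(Nq\varepsilon^2\xi_i^2)$. For $x\ge eQ\bar m$, it is at least $x$ with probability at most $(e\bar m/x)^x\le Q^{-x}$. Take
$$x=eQ\bar m+\frac{M\log(2R)+\log(4L^2)+Z}{\log Q}.$$
The probability is then at most $(2R)^{-M}e^{-Z}/(4L^2)$.

Sum over the $R^M$ words of each length $M\ge0$, the $2L$ values of $q$, and $1\le i\le I\le L$. With probability at least $1-e^{-Z}$, all these choices satisfy
$$\#\{i\text{-exceptional sensors}\}\le\frac{C\kappa QL}{Nq\,\xi_i^2}+C\Gamma(M+Z).\tag{A.2}$$
The rest of the proof is deterministic on this event.

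*Step 2: the mean steering vector of a set.* Let $\bar\nu(B)\ge4^{-L}$, and choose $q$ from the above list with $q\le\bar\nu(B)\le2q$. Put $f=q\mathbf 1_B/\bar\nu(B)$, and let $\mathbf v=q^{-1}\int\mathbf a f\,d\bar\nu$ be the mean of $\mathbf a$ over $B$. Note that $0\le f\le1$ and $|v_l|\le1$.

Starting from the empty word, we perform stages $i=1,\dots,I$. At stage $i$, as long as some unused sensor $l$ satisfies
$$|v_l|>\xi_i\quad\text{and}\quad W(p_l)\le\varepsilon\xi_i,$$
we append the letter $(l,z)$ and update $F$, $h$ and $W$. Here $z$ is obtained by rounding both parts of $v_l$ towards zero. Thus $r:=|z|\le|v_l|$ and $|z-v_l|\le\varepsilon|v_l|$.

Consider the potential
$$\Psi(F)=\min_{c\in\mathbb R}\int\big[\log(1+e^{F+c})-f\,(F+c)\big]d\bar\nu.$$
It is nonnegative because $0\le f\le1$. Its minimizing $c$ is the one that defines $h$. Initially,
$$\Psi(0)=-q\log q-(1-q)\log(1-q)\le q\log(e/q).$$

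An update adds $G=2\operatorname{Re}(\bar z\,a(p_l,\cdot))$ to $F$. Shift $c$ by $c'=-\log\mathbb E_he^G$ and use $\log(1+x)\le x$. This gives
$$\begin{aligned}\Psi(F+G)-\Psi(F)&\le\int h\,(e^{G+c'}-1)\,d\bar\nu-qc'-\int fG\,d\bar\nu\\&=q\big[\log\mathbb E_he^G-2\operatorname{Re}(\bar zv_l)\big].\end{aligned}$$

Expand $e^G=\sum_{j,j'\ge0}\bar z^jz^{j'}a(p_l,\cdot)^{j-j'}/(j!\,j'!)$. For $k\ge0$, the coefficients with $j-j'=k$ have total modulus at most $e^{r^2}r^k/k!$, and so do those with $j-j'=-k$. For $k\ge1$ we also have $|\mathbb E_ha(p_l,\cdot)^{\pm k}|\le2^{k/2}W(p_l)$. Since $r\le1$,
$$\mathbb E_he^G\le e^{r^2}\big(1+2W(p_l)(e^{\sqrt2r}-1)\big)\le e^{r^2+7rW(p_l)}\le e^{(1+7\varepsilon)|v_l|^2}.$$

Because $\operatorname{Re}(\bar zv_l)\ge(1-\varepsilon)|v_l|^2$, each update lowers Ψ by at least $q(1-9\varepsilon)|v_l|^2$. Hence
$$U:=\sum_{l\text{ used}}|v_l|^2\le\frac{\log(e/q)}{1-9\varepsilon}.$$

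Let $M_i$ be the word length after stage $i$. Every sensor used by then has $|v_l|>\xi_i$, so $\sum_i\xi_i^2M_i\le\frac43U$.

A sensor that is never used and has $\xi_i<|v_l|\le2\xi_i$ is $i$-exceptional for the word at the end of stage $i$. The sensors with $|v_l|\le\xi_I$ contribute at most $L\xi_I^2\le1$ to $\|\mathbf v\|^2$. Multiplying (A.2) by $4\xi_i^2$ and summing over $i$, we obtain
$$\|\mathbf v\|^2\le\frac{1+C_0\Gamma}{1-9\varepsilon}\log\frac eq+1+C_0\Gamma Z+\frac{C_0\kappa QL\log L}{Nq}.\tag{A.3}$$
Here $C_0$ depends only on ε, and not on $C_1$. We fix $C_1\ge C_0/\varepsilon^4$, so that $C_0\Gamma Z\le\varepsilon^4gZ\le\varepsilon\lambda^2$.

*Step 3: level sets.* We may assume $\lambda^2\le L$, since otherwise the set in (A.1) is empty. That set is covered by $C$ sets of the form
$$B=\{\phi:\operatorname{Re}(\omega\langle\mathbf x,\mathbf a(\phi)\rangle)\ge(1-\varepsilon)\lambda\},\qquad|\omega|=1.$$

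If $\bar\nu(B)<4^{-L}$, then $\nu(B)\le Ne^{-\lambda^2}$. Otherwise Step 2 applies, with $\|\mathbf v\|\ge(1-\varepsilon)\lambda$ and $\nu(B)\le2Nq$.

If the last term of (A.3) is at least $\varepsilon\lambda^2$, then $\nu(B)\le C\kappa QL\log L/\lambda^2$. If it is smaller, (A.3) gives
$$\frac{g\log(e/q)}{1-9\varepsilon}\ge(1-4\varepsilon)\lambda^2-1,$$
and hence $q\le e^2e^{-(1-13\varepsilon)\lambda^2/g}$. This proves (A.1). □

**Lemma 2.** *Except with probability $C(Ne^{-Z}+\kappa\tau Q+e^{-L/C})$,*
$$\|\mathbf A_\Lambda\mathbf u\|^2\ge(1-\varepsilon)L\|\mathbf u\|^2\quad\text{for all }\mathbf u\in\mathbb C^\Lambda.\tag{A.4}$$

**Proof.** Let $X_p(\mathbf u)=|\sum_{j\in\Lambda}a(p,\phi_j)u_j|^2$. Given the directions, the form $\mathbb E_pX_p$ has a matrix $\boldsymbol\Sigma$ with unit diagonal. By (2) and independence of the directions, $\mathbb E\|\boldsymbol\Sigma-\mathbf I\|_F^2\le\tau\kappa$. Thus $\boldsymbol\Sigma\succeq(1-\varepsilon/2)\mathbf I$ except with probability $4\tau\kappa/\varepsilon^2$. For such directions it remains to show that
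$$\sum_lX_{p_l}\ge(1-\varepsilon/2)\,L\,\mathbb E_pX_p.$$

Suppose first that $Q<L^3$. The summands are independent positive semidefinite forms of norm τ. The matrix Chernoff inequality [18] states that a sum of independent positive semidefinite $\tau\times\tau$ matrices of norm at most $\varrho$, with mean $L\mathbf I$, has an eigenvalue below $(1-\gamma)L$ with probability at most $\tau e^{-\gamma^2L/2\varrho}$.

After normalizing by $\boldsymbol\Sigma^{-1/2}$, we may take $\varrho=2\tau$ and $\gamma=\varepsilon/2$. The failure probability is at most $\tau e^{-\varepsilon^2L/16\tau}\le Ne^{-Z}$, because $g\ge C_1/3\ge16/\varepsilon^2$.

Suppose next that $Q\ge L^3$. Expand $\mathbb E_pX_p(\mathbf u)^2$ in the monomials $u_iu_j\bar u_k\bar u_l$. The terms with $\{i,j\}=\{k,l\}$ as multisets contribute at most $2\|\mathbf u\|^4$. In every other term some direction occurs with a nonzero net exponent, so by (2) its coefficient has mean square at most κ.

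Except with probability $\tau^4\kappa\le\kappa\tau Q$, the squared moduli of these coefficients therefore sum to at most 1. Cauchy–Schwarz then gives
$$\mathbb E_pX_p(\mathbf u)^2\le3\|\mathbf u\|^4\le12\,(\mathbb E_pX_p(\mathbf u))^2.$$

Oliveira [19, Theorem 3.1] proves the following for $L$ independent copies of a positive semidefinite quadratic form $X$ on $\mathbb R^n$ with $\mathbb EX^2\le H^2(\mathbb EX)^2$ pointwise. With probability at least $1-2e^{-x}$, their average is everywhere at least $(1-c_0H\sqrt{(n+2x)/L})\,\mathbb EX$, where $c_0$ is absolute.

Apply this with $n=2\tau$ and $x=L/C$. It proves the claim when $\tau\le L/C$. If $\tau>L/C$, then $Z\le C$ and the lemma is trivial after enlarging its constant. □

Now run OMP with its search restricted to Λ. From here on, $\Lambda_t$ and $\mathbf P_t$ refer to this run, so $\mathbf P=\mathbf P_\tau$ projects onto the range of $\mathbf A_\Lambda$. Define
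$$\mathbf x_t=(\mathbf P-\mathbf P_t)\mathbf y,\quad E_t=\|\mathbf x_t\|^2,\quad b_t=\max_{j\in\Lambda}|\langle\mathbf A_j,\mathbf x_t\rangle|,\quad\tilde{\mathbf s}=\mathbf A_\Lambda^+\mathbf y.$$
The residual is $\mathbf x_t+(\mathbf I-\mathbf P)\mathbf w$. The run depends only on $\mathbf A_\Lambda$ and $\mathbf P\mathbf w$.

**Lemma 3.** *Assume (A.4) and the event of Lemma 1, and suppose $\tilde{\mathbf s}$ has no zero entry. Then $b_t\ge(1-\varepsilon)L\min_j|\tilde s_j|$ for $t<\tau$. Moreover, for $\vartheta\in[\varepsilon,1]$ the set*
$$B_\vartheta=\{\phi:|\langle\mathbf a(\phi),\mathbf x_t\rangle|\ge\vartheta b_t\text{ for some }t<\tau\}$$
*satisfies*
$$\nu(B_\vartheta)\le CNe^{-(1-16\varepsilon)\vartheta^2Z}+C\kappa\tau Q\log^4L.\tag{A.5}$$

**Proof.** For $t<t'\le\tau$ we have $\mathbf x_t-\mathbf x_{t'}=\mathbf P_{t'}\mathbf x_t$, and this vector is orthogonal to $\mathbf x_{t'}$. At most $t'-t$ entries of $\mathbf A_{\Lambda_{t'}}^H\mathbf x_t$ are nonzero. Therefore (A.4) gives
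$$E_t-E_{t'}=\|\mathbf x_t-\mathbf x_{t'}\|^2\le\frac{(t'-t)\,b_t^2}{(1-\varepsilon)L}.\tag{A.6}$$

The coefficients of $\mathbf x_t$ on $\Lambda\setminus\Lambda_t$ are those of $\tilde{\mathbf s}$, so $E_t\ge(1-\varepsilon)L(\tau-t)\min_j|\tilde s_j|^2$. Taking $t'=\tau$ in (A.6) proves the first assertion.

*Energy classes.* For $k\in\mathbb Z$, let class $k$ consist of the times with $2^{-k-1}<E_t\le2^{-k}$, and let $\ell_k$ be its size. For a nonempty class put $m_k=\min\{\tau,2(\ell_k+\ell_{k+1})\}$. Then $\sum_km_k\le4\tau$.

For $t$ in class $k$, apply (A.6) with $t'=\tau$, and also with the first $t'$ such that $E_{t'}\le2^{-k-2}$. The latter has $t'-t\le\ell_k+\ell_{k+1}$ and $E_{t'}\le E_t/2$. Hence
$$b_t^2\ge(1-\varepsilon)LE_t/m_k.$$

Fix a class, write $m=m_k$, and rescale so that its energies lie in $(1/2,1]$. Put $\lambda=\vartheta\sqrt{(1-\varepsilon)L/m}$. Then $\lambda\ge\varepsilon/2$, and $\vartheta b_t\ge\lambda\|\mathbf x_t\|$ throughout the class.

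*Chaining.* We use a decomposition of Rademacher–Menshov type. Let $T=\lceil\log_2L\rceil$, and choose $i_0=i_0(\varepsilon)$ with $\sum_{i\ge i_0}2^{-i/8}\le\varepsilon^2/8$.

At level $i$, divide $(1/2,1]$ into $2^i$ equal intervals. Among the vectors whose energy lies in the same interval as $E_t$, let $\mathbf x_t^{(i)}$ be the one of least energy. Then
$$\mathbf x_t=\mathbf x_t^{(i_0)}+\sum_{i=i_0+1}^{i_0+T}\big(\mathbf x_t^{(i)}-\mathbf x_t^{(i-1)}\big)+\big(\mathbf x_t-\mathbf x_t^{(i_0+T)}\big).$$

As $t$ varies, there are at most $2^{i_0}$ roots $\mathbf x_t^{(i_0)}$. There are at most $2^i$ increments at level $i$, each of squared norm at most $2^{-i}$ by the identity in (A.6). The last term has squared norm at most $2^{-i_0}/L$, so its correlation with any steering vector is at most $2^{-i_0/2}\le\varepsilon\lambda/4$.

Put $\gamma_i=2^{-i/8}+\varepsilon/(8T)$. These numbers sum to at most $\varepsilon/4$ over the levels used. Suppose $|\langle\mathbf a(\phi),\mathbf x_t\rangle|\ge\lambda\|\mathbf x_t\|$. Since $\|\mathbf x_t\|>1/2$ and $\|\mathbf x_t^{(i_0)}\|\le\|\mathbf x_t\|$, one of the following holds:

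- A normalized root has correlation at least $\lambda_*=(1-\varepsilon)\lambda$ with $\mathbf a(\phi)$.
- A normalized nonzero increment of some level $i$ has correlation at least $\lambda_i=\gamma_i2^{i/2}\lambda$ with $\mathbf a(\phi)$.

All these thresholds have square at least $\varepsilon^3L/\tau=\varepsilon^3gZ$, so (A.1) applies to each.

Since $\lambda_i^2\ge\varepsilon^22^i\lambda^2/(64T^2)$, the second terms of (A.1) sum to at most
$$C\,T^3\kappa QL\log L/\lambda^2\le C\kappa Qm\log^4L.$$

For the first terms, put $Y=(1-16\varepsilon)\vartheta^2Z\ge\varepsilon^2/5$. We have $\lambda_i^2\ge2^{3i/4}\lambda^2$, and $e^{-Yx}\le Ce^{-Y}x^{-2}$ for $x\ge1$. These terms therefore sum to at most
$$CN\Big(2^{i_0}e^{-Y\tau/m}+\sum_{i>i_0}2^ie^{-Y2^{3i/4}\tau/m}\Big)\le CNe^{-Y}\frac m\tau.$$
Summing over the classes proves (A.5). □

**Proof of Theorem 1.** Given $\mathbf A_\Lambda$ satisfying (A.4), each entry of $\tilde{\mathbf s}-\mathbf s_\Lambda=\mathbf A_\Lambda^+\mathbf P\mathbf w$ is a centered circular Gaussian of variance at most $\sigma^2/((1-\varepsilon)L)$. Thus
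$$\|\tilde{\mathbf s}-\mathbf s_\Lambda\|_\infty\le\beta\tag{A.7}$$
except with probability $\tau e^{-(1-\varepsilon)L\beta^2/\sigma^2}$.

Condition on the positions, the directions indexed by Λ, and $\mathbf P\mathbf w$. These determine the restricted run. They also determine whether the event of Lemma 1, (A.4) and (A.7) hold, and we suppose that all three do. The directions $\phi_n$, $n\notin\Lambda$, still have laws $\nu_n$. The vector $(\mathbf I-\mathbf P)\mathbf w$ is independent of them, with law $\mathcal{CN}(0,\sigma^2(\mathbf I-\mathbf P))$.

For $n\notin\Lambda$ put
$$X_n=\max_{t<\tau}\frac{|\langle\mathbf A_n,\mathbf x_t\rangle|}{b_t},\qquad Y_n=\frac{|\langle\mathbf A_n,(\mathbf I-\mathbf P)\mathbf w\rangle|}{(1-\varepsilon)L(s_{\min}-\beta)}.$$
Suppose $X_n+Y_n<1$ for all such $n$. By Lemma 3, every false candidate then has correlation below $b_t$ with the residual at each time $t$. By induction, OMP coincides with the restricted run. It returns Λ and $\hat{\mathbf s}_\Lambda=\tilde{\mathbf s}$, as required.

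If $X_n+Y_n\ge1$, there is $\vartheta\in\{0,\varepsilon,\dots,1\}$ with $\phi_n\in B_\vartheta$ and $Y_n\ge(1-\varepsilon-\vartheta)_+$. Here $B_0$ is the set of all directions, for which (A.5) is trivial.

Let $\sigma>0$ and $\zeta=\sigma^2/(s_{\min}-\beta)^2$. For $x\ge0$,
$$\Pr\{Y_n\ge x\mid\phi_n\}\le e^{-(1-\varepsilon)^2Lx^2/\zeta}.$$
Summing over $n$ bounds the conditional probability of failure by
$$\sum_\vartheta\nu(B_\vartheta)\exp\big(-(1-\varepsilon)^2L(1-\varepsilon-\vartheta)_+^2/\zeta\big).$$

Cauchy–Schwarz gives
$$\frac{\vartheta^2}{g\tau}+\frac{(1-\varepsilon-\vartheta)_+^2}{\zeta}\ge\frac{(1-\varepsilon)^2}{g\tau+\zeta}.$$
By (A.5), the sum is therefore at most
$$CNe^{-(1-18\varepsilon)L/(g\tau+\zeta)}+C\kappa\tau Q\log^4L.$$
If $\sigma=0$, the same bound with $\zeta=0$ follows from (A.5) at $\vartheta=1$. Adding the probabilities of the three excluded events gives (3). □

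## Appendix B. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Here $\mathbf A^H\mathbf A=N\mathbf I-\mathbf 1\mathbf 1^T$, so $\mu_{\max}=1/L$. The bracket in (4) is at most $16/N+2/L\le18/L$, which gives the stated value.

Let $\sigma=0$, and let $V$ be the set of unselected indices. The Schur complement of the Gram matrix on $V$ is $N(\mathbf I-\mathbf 1\mathbf 1^T/|V|)$. The residual correlations are therefore $N(s_n-\bar s_V)$ for $n\in V$, where $\bar s_V$ is the mean of $\mathbf s$ over $V$.

After at most one iteration, $\bar s_V\ne0$. By symmetry assume it is positive. At that point no entry $+1$ has been selected, and there are $n_+\ge\tau/2$ such entries. OMP next selects all remaining entries $-1$, and the mean stays positive. It then equals $n_+/(n_++N-\tau)>1/2$, so a zero entry is selected next.

There are finitely many sign patterns and selected sets, and each comparison forcing this outcome is strict. The failure therefore persists for all sufficiently small $\|\mathbf w\|$. □

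**Proof of Proposition 2.** (a) Given $\mathbf A$, each coordinate of $\mathbf A\mathbf s$ has power $\tau s_{\min}^2$. Hence $I(\Lambda;\mathbf y\mid\mathbf A)\le L\log(1+\tau\,\mathrm{SNR})$. The standard Fano inequality and $\binom N\tau\ge(N/\tau)^\tau$ give the claim.

(b) Divide $[-1,1]$ into $M=\lceil8D\sqrt{L\,\mathrm{SNR}}\rceil$ equal cells. There are $\tau(N-\tau)$ pairs of an active and an inactive candidate. The events that such a pair shares a cell are pairwise independent, each with probability $1/M$. By Chebyshev's inequality, no cell contains both kinds of candidate with probability at most $M/(\tau(N-\tau))$.

Otherwise, in the first cell containing both kinds, exchange a uniformly chosen active index with a uniformly chosen inactive one. Call the new support $\Lambda'$. This operation preserves all cell counts and is symmetric, so $(\Lambda,\Lambda')$ is exchangeable given $\mathbf A$.

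The two exchanged steering vectors differ in norm by at most $2\pi D\sqrt L/M$. The total variation distance between $\mathcal{CN}(\mathbf m,\sigma^2\mathbf I)$ and $\mathcal{CN}(\mathbf m',\sigma^2\mathbf I)$ is at most $\|\mathbf m-\mathbf m'\|/(\sqrt\pi\sigma)$, which here is below $1/2$. The success probabilities of any estimator under Λ and $\Lambda'$ thus average at most $3/4$. Exchangeability gives the claim.

(c) Almost surely the direction cosines are linearly independent over the rationals. As $D\to\infty$, every nontrivial character of a row of $\mathbf A$ then has mean tending to zero. Hence $\mathbf A$ converges in law to a matrix with independent entries uniform on the unit circle. Strict failure of the first selection is an open event, so it suffices to show that its probability tends to 1 for this limiting matrix.

For that matrix, Hoeffding's and Chebyshev's inequalities show that, with probability tending to 1,
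$$\max_{j\in\Lambda}|\langle\mathbf A_j,\mathbf y\rangle|\le L+O\big(\sqrt{L\tau\log\tau}\big)=(1+o(1))L,$$
$$\|\mathbf y\|^2=(1+o(1))L\tau,\qquad\|\mathbf y\|_\infty=O\big(\sqrt{\tau\log\tau}\big).$$

Condition on such an $\mathbf A_\Lambda$. For $n\notin\Lambda$, the variable $\operatorname{Re}\langle\mathbf A_n,\mathbf y\rangle$ is a sum of independent centered terms bounded by $\|\mathbf y\|_\infty$, with variance $v=\|\mathbf y\|^2/2$. Kolmogorov's lower exponential bound [20, Lemma 8.1] states that such a sum exceeds $x$ with probability at least $e^{-(1+o(1))x^2/2v}$, provided $x^2/v\to\infty$ and $x\|\mathbf y\|_\infty/v\to0$.

Both conditions hold for $x=(1+\gamma)L$. Choose $\gamma>0$ with $(1+\gamma)^2(1-\eta)<1-\eta/2$. For large τ, each of the $N-\tau$ independent false candidates then exceeds $x$ with probability at least $N^{-1+\eta/2}$. With probability tending to 1, one of them does, and the first selection is wrong. □
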